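# Maximum-Lifetime Routing with Directional Antennas: A Short Proof via Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

In a wireless network with directional antennas, a node pays for every link on which it transmits, and a routing tree fails when the first battery is exhausted. Lewin-Eytan, Naor and Orda studied two-way communication over a single tree, with arbitrary batteries and arbitrary symmetric transmission powers. They showed that, in a network of $n$ nodes, the maximum lifetime can be approximated within $O(\log^2 n)$ for Steiner trees and within $O(\log n)$ for spanning trees.

We give a short, self-contained proof of their theorem. A single deterministic polynomial-time algorithm handles both cases, with ratio $2\log_2(nk)\le 4\log_2 n$, where $k$ is the number of terminals. It repeatedly joins the two closest terminals, retires one of them, and raises the price of the nodes it has used. The analysis needs only a tour of an optimal tree and a harmonic sum. Constant ratios are already known through iterative rounding of linear programs, so our contribution is the simplicity of the proof.

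## 1 Introduction

The nodes of a stationary wireless network often run on batteries that cannot be recharged. A routing tree is then useful only until one of its nodes runs out of energy. With directional antennas, each neighbor in the tree requires a separate transmission, so a node consumes the sum of the powers of its tree edges. Maximizing the lifetime is NP-hard even with equal powers and equal batteries, since it contains the Hamiltonian path problem.

Lewin-Eytan, Naor and Orda [9] studied this problem for two-way multicast and for anycast. Their main approximation theorem [9, Theorem 4] allows both the batteries and the powers to vary. It gives ratio $O(\log n)$ when every node is a terminal, and $O(\log^2 n)$ in general. The proof reduces the problem to one with weighted degree bounds, and then treats the two cases by different algorithms. The spanning case combines matchings with a rounding theorem for generalized assignment. The Steiner case uses a multicommodity flow linear program, randomized rounding, Chernoff bounds over weight classes, and derandomization.

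Better ratios have been obtained since. Fukunaga and Nagamochi [4] gave constant-factor algorithms for network design under weighted degree constraints, covering both spanning and Steiner trees. Their method is iterative rounding, which rests on the structure of the extreme points of a linear program with exponentially many constraints. Constant ratios are also known for spanning trees with metric weights and equal batteries [5], and for directed broadcast [10].

In this work, we prove the theorem of [9] using only shortest paths. Each node has a weight, and the length of an edge is the weighted fraction of battery that it consumes at its endpoints. When $j$ terminals remain, a tour of an optimal tree shows that two of them are close. Joining them increases the total weight, after suitable scaling, by a factor of at most $1+1/j$. The total weight therefore stays polynomial. Since the weight of a node is exponential in its load, every load is logarithmic. This gives ratio $4\log_2 n$ in both cases, which implies both bounds of [9]. Table 1 compares the approaches.

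| | Spanning tree | Steiner tree | Tools |
|---|---|---|---|
| Lewin-Eytan, Naor and Orda [9] | $O(\log n)$ | $O(\log^2 n)$ | Matchings, assignment rounding, flow LP, randomized rounding |
| Fukunaga and Nagamochi [4] | $O(1)$ | $O(1)$ | Exponential-size LP, extreme points, iterative rounding |
| This paper | $4\log_2 n$ | $4\log_2 n$ | Shortest paths |

*Table 1: Approximation ratios for non-uniform powers and batteries.*

The ingredients of our proof are classical. The scheme of joining a closest pair, discarding one of its points and multiplying weights is the reweighting method of Welzl [11] and of Chazelle and Welzl [2], devised for spanning trees with low crossing number. Routing on shortest paths under exponential prices is the method of Aspnes, Azar, Fiat, Plotkin and Waarts [1]. Dehghani et al. [3] used such prices to obtain polylogarithmic guarantees for online degree-bounded Steiner problems. Touring an optimal tree to find close terminals is a standard device, familiar from greedy Steiner tree algorithms [7]. It also appears in [9], and in Har-Peled's LP-based approximation of the crossing number [6]. Discarding the items that exceed a guessed threshold is standard as well [8]. What we add is the observation that these ideas combine into a direct proof of the lifetime theorem.

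Section 2 defines the model. Section 3 presents the algorithm and the complete proof, which relies on none of the results cited above. Section 4 concludes. The 2-approximation for uniform powers and the game-theoretic results of [9] are separate statements, and are not treated here.

## 2 Model & Problem Formulation

The network is an undirected graph $G=(V,E)$ with $n$ nodes and $m$ edges. Each node $v$ has a battery $b(v)>0$. Each edge $e$ has a power $p(e)>0$, which both of its endpoints spend when $e$ is used. These numbers are rational and given in binary.

We are also given a set $N\subseteq V$ of $k\ge2$ terminals, all in one connected component of $G$. In the multicast problem, the root is counted as a terminal. A *Steiner tree* is a tree in $G$ that contains $N$, and the spanning tree case is $N=V$. We identify trees and paths with their edge sets. All paths are simple, and $\log$ denotes the logarithm to base 2.

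**Definition 1.** The *load* of an edge set $F$ on a node $v$, and the *maximum load* of $F$, are
$$
\ell_F(v)=\sum_{e\in F:\ v\in e}\frac{p(e)}{b(v)},
\qquad
L(F)=\max_{v\in V}\ell_F(v).
$$
The *lifetime* of a Steiner tree $T$ is $1/L(T)$.

Thus $\ell_T(v)$ is the fraction of its battery that $v$ spends per time unit, and $1/L(T)$ is the time at which the first battery is exhausted, as in [9, Definition 1]. Adding edges to $F$ cannot decrease any load.

**Maximum-Lifetime Problem:** Given $(G,b,p,N)$, find a Steiner tree whose lifetime is as large as possible.

For the analysis, we fix an optimal tree $T^*$. We write $L^*=L(T^*)$ for its maximum load and $\sigma^*=1/L^*$ for its lifetime.

## 3 Approximation for Non-Uniform Powers & Batteries

We first show that a tree containing many terminals contains two close ones. We then describe the algorithm, bound the load it creates, and derive the approximation theorem.

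### 3.1 A Close Pair of Terminals

Given edge lengths $c$, let $c(F)$ denote the total length of an edge set $F$.

**Lemma 1.** *Let $T$ be a tree with nonnegative edge lengths $c$, and let $S$ be a set of $j\ge2$ of its nodes. Then some two distinct nodes of $S$ are joined in $T$ by a path of length at most $2c(T)/j$.*

**Proof.** A depth-first traversal of $T$ is a closed walk of length $2c(T)$ that visits every node. Mark one visit to each node of $S$. The marks cut the closed walk into $j$ walks, each between two distinct nodes of $S$. The shortest has length at most $2c(T)/j$, and it contains a path between its endpoints. ∎

### 3.2 The Reweighting Algorithm

The algorithm takes a threshold $\lambda>0$, and uses only the edges of
$$
E_\lambda=\{e\in E:\ L(\{e\})\le\lambda\}.
$$
We run it only when $E_\lambda$ connects the terminals. It maintains a weight $w(v)$ for every node, a set $S$ of active terminals, and the set $H$ of edges chosen so far.

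---

**Algorithm 1** Reweighting with threshold $\lambda$

1. Set $S=N$, $H=\emptyset$, and $w(v)=1$ for every $v\in V$.
2. While $|S|\ge2$:
   - (a) Give each edge $e=(u,v)\in E_\lambda$ the length $c(e)=w(u)\dfrac{p(e)}{b(u)}+w(v)\dfrac{p(e)}{b(v)}$.
   - (b) Let $P$ be a shortest path in $(V,E_\lambda)$, among all paths joining two distinct nodes of $S$.
   - (c) Add the edges of $P$ to $H$, and remove one endpoint of $P$ from $S$.
   - (d) For every $v\in V$, multiply $w(v)$ by $1+\dfrac{\ell_P(v)}{2\lambda}$.
3. Return a spanning tree of the component of $(V,H)$ that contains $N$.

---

Retired terminals remain in the graph, and a path may reuse edges of earlier paths.

**Claim 1.** *Algorithm 1 returns a Steiner tree in polynomial time.*

**Proof.** A terminal leaves $S$ only after it is joined in $H$ to a terminal that stays in $S$. Hence every terminal is connected in $H$ to some node of $S$ at all times. After $k-1$ iterations we have $|S|=1$, so $H$ connects $N$.

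Each iteration needs at most $k$ single-source shortest path computations. Each weight is a product of at most $k-1$ rationals, each formed from $\lambda$ and at most three input numbers. Thus all weights, lengths and distances have polynomial bit size. ∎

### 3.3 Bounding the Load

**Lemma 2.** *If $T^*\subseteq E_\lambda$, then the tree $T$ returned by Algorithm 1 satisfies*
$$
L(T)\le 2\lambda\log n+2L^*\log k .
$$

**Proof.** We bound the total weight $W=\sum_{v\in V}w(v)$ from above, and each single weight from below.

Consider the iteration that begins with $|S|=j$. Grouping the terms of step (a) by node gives
$$
c(F)=\sum_{v\in V}w(v)\,\ell_F(v)\qquad\text{for every }F\subseteq E_\lambda. \tag{1}
$$
In particular, $c(T^*)\le L^*W$. Lemma 1, applied to $T^*$ and $S$, shows that the chosen path has length $c(P)\le 2L^*W/j$. By (1), step (d) increases $W$ by exactly
$$
\sum_{v\in V}w(v)\frac{\ell_P(v)}{2\lambda}=\frac{c(P)}{2\lambda}\le\frac{L^*}{\lambda j}\,W .
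$$
Initially $W=n$, and $j$ runs from $k$ down to $2$. Using $1+x\le\exp(x)$ and $\sum_{j=2}^k 1/j\le\ln k$, we find that at termination
$$
W\le n\prod_{j=2}^{k}\Bigl(1+\frac{L^*}{\lambda j}\Bigr)\le n\,k^{L^*/\lambda}. \tag{2}
$$

Now fix a node $v$. A chosen path $P$ has at most two edges at $v$, both in $E_\lambda$, so $0\le\ell_P(v)/(2\lambda)\le1$. By convexity of $2^x$, we have $1+x\ge2^x$ for $x\in[0,1]$. Every edge of $T$ lies on some chosen path, so at termination
$$
w(v)=\prod_P\Bigl(1+\frac{\ell_P(v)}{2\lambda}\Bigr)\ \ge\ 2^{\sum_P\ell_P(v)/(2\lambda)}\ \ge\ 2^{\ell_T(v)/(2\lambda)}, \tag{3}
$$
where $P$ ranges over the paths chosen in the $k-1$ iterations.

Since $w(v)\le W$, inequalities (2) and (3) give $2^{\ell_T(v)/(2\lambda)}\le n\,k^{L^*/\lambda}$. Taking logarithms and multiplying by $2\lambda$ proves the lemma. ∎

### 3.4 Approximating the Maximum Lifetime

It remains to choose the threshold, for which there are at most $m$ candidates.

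**Theorem 1.** *There is a deterministic polynomial-time algorithm that, for every instance $(G,b,p,N)$ as defined in Section 2, finds a Steiner tree with lifetime at least*
$$
\frac{\sigma^*}{2\log(nk)}\ \ge\ \frac{\sigma^*}{4\log n}.
$$
*This includes the spanning tree case $N=V$.*

**Proof.** Run Algorithm 1 for each value $\lambda=L(\{e\})$, $e\in E$, for which $E_\lambda$ connects the terminals, and return the best tree found. By Claim 1, this takes polynomial time.

One of the values tried is $\lambda=\max_{e\in T^*}L(\{e\})$. It satisfies $T^*\subseteq E_\lambda$ and $\lambda\le L^*$. By Lemma 2, the tree $T$ obtained for this value has
$$
L(T)\le 2L^*\log n+2L^*\log k=2L^*\log(nk).
$$
Its lifetime $1/L(T)$ is therefore at least $\sigma^*/(2\log(nk))$. ∎

Theorem 1 implies both parts of [9, Theorem 4]. It also yields the guarantees for weighted degree bounds that serve as intermediate steps in [9, Sections 5.1 and 5.2].

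**Corollary 1.** *Given $G$, $p$ and $N$ as in Section 2, and positive rational bounds $B(v)$, one can do one of the following in polynomial time: correctly report that no Steiner tree has $p$-weighted degree at most $B(v)$ at every node $v$, or find a Steiner tree whose $p$-weighted degree is at most $2\log(nk)\,B(v)$ at every node $v$.*

**Proof.** Apply Theorem 1 with $b=B$, obtaining a tree $T$. If $L(T)\le2\log(nk)$, return $T$. Otherwise $L^*>1$, so no Steiner tree meets all the bounds. ∎

## 4 Conclusions

We have given an elementary proof that the maximum lifetime of a two-way routing tree with directional antennas can be approximated within $4\log_2 n$, for arbitrary batteries and symmetric powers. The spanning and Steiner cases follow from the same argument, which uses no linear programming, rounding or probability.

Two questions remain. The first is whether a comparably short argument can reach the constant ratios of [4]. The second concerns one-way multicast, raised in [9], in which a node pays only for the edges to its children. Our proof does not cover that setting, because the tour in Lemma 1 traverses each edge in both directions.
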